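# Gradient Descent Learns Features in Avalanches: White Background Noise Collapses the Rank of Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does the rank of a trained network reveal the intrinsic dimension of its data? Zhang et al. (2025) proved that it does for two-layer convolutional neural networks (CNNs), when the $2K$ features of the data are exactly orthogonal to each other and to the background noise. We determine what happens when these inner products have their natural size $d^{-1/2}$ in high dimension $d$. Gradient descent then converges to an avalanche process, in which each patch that a filter learns can make it learn others. With white background noise of any fixed positive strength, one filter per class learns every feature, and the rank is two. For large $K$, these two filters consist almost entirely of memorized backgrounds. With random features and no noise, the rank is of order $\log K$ and the stable rank is asymptotically at most four, however wide the network is. We also find the initialization scale above which avalanches disappear and the change in the weights has rank $2K$.

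## 1 Introduction

Wide networks trained by gradient descent often end up with weights of low rank. It is tempting to read this rank as a measurement of the data: the network should keep one direction for each feature and ignore the noise.

Zhang et al. (2025) made this precise for two-layer CNNs. In their model, images contain features from an orthonormal set of size $2K$, together with Gaussian background patches. They proved that each feature is learned by its own filter, so that the stable rank of the filters is close to $2K$ over a wide range of noise levels. As in Cao et al. (2022), the noise is projected away from the features. This looks harmless, since it changes only $2K$ of the $d$ coordinates, and independent vectors in high dimension are almost orthogonal anyway.

We show that exact orthogonality decides the outcome. A filter that has learned one patch has an inner product of order at least $d^{-1/2}$ with an independent patch. This is more than any filter receives from a small initialization. The filter therefore learns a second patch before the others learn their first, which changes its inner products again. Our conclusion is the following.

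> *From a small initialization, the rank of the CNN is set by avalanches of accidental correlations, and it is far below the intrinsic dimension.*

| Features | Background | Rank | Stable rank |
|---|---|---|---|
| orthonormal | none or projected | $2K$ | $2K$ |
| random | none | $\Theta(\log K)$ | at most $4+o_K(1)$ |
| orthonormal or random | white, any positive level | $2$ | at most $2$ |

The first row is the setting of Zhang et al. (2025). Our contributions are as follows.

- We prove that white background noise collapses the rank to two. For orthonormal features we find the exact limit law of the number of memorized backgrounds. It depends only on $K$, and it implies that weaker noise occupies a larger share of the filters.
- We prove matching logarithmic bounds on the rank for random features. One filter in each class learns at least about half of that class's features, at every large width.
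- We locate the initialization threshold at which one filter per feature is restored. Above it, the change in the weights has rank $2K$ without any exact orthogonality.
- We derive the first two results from a scaling limit of gradient descent with a fixed step size. The limit is a system of particles that blow up in finite time and give each other Gaussian kicks.

Throughout, $d\to\infty$ while the sample size and the width are large but fixed.

**Notation.** We write $z_+=\max\{z,0\}$ and $[K]=\{1,\dots,K\}$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. In estimates on the iterates, constants may depend on everything that is held fixed as $d\to\infty$.

## 2 Problem setup

**Definition 2.1 (Images with noisy backgrounds).** The features $\mu_{j,k}\in\mathbb R^d$, for $j\in\{\pm1\}$ and $k\in[K]$, are either *orthonormal* or *random*, meaning independent and uniform on the unit sphere. Let $\Pi$ be the orthogonal projection onto their span. The label $y$ is uniform on $\{\pm1\}$. The image $\mathbf X$ has $P$ patches. One of them is $\mu_{y,k}$, with $k$ uniform on $[K]$. The others are independent backgrounds, which are either *white*, with law $N(0,s^2I/d)$, or *projected*, with law $N(0,s^2(I-\Pi)/d)$.

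Orthonormal features with projected backgrounds give the model of Zhang et al. (2025) with one object patch. Our $s$ is their $\sigma_{\rm noise}\sqrt d$. In all versions the Gram matrix of the patches has the same limit as $d\to\infty$, so the limiting spectrum of the data is the same.

**Two-layer CNNs.** The matrix $W\in\mathbb R^{2m\times d}$ has the filters $w_{j,r}$ as its rows, and

$$f(W,\mathbf X)=\frac1m\sum_{j=\pm1}j\sum_{r=1}^m\sum_{x\in\mathbf X}\sigma(\langle w_{j,r},x\rangle).$$

Fix $\kappa>0$ and $q\ge3$, and put $p=q-1$. The activation satisfies $\sigma(0)=0$ and either

$$\sigma'(z)=\min\{1,(z_+/\kappa)^p\}\qquad\text{or}\qquad\sigma'(z)=(z_+/\kappa)^p .$$

The first is the Huberized ReLU of Zhang et al. (2025). The second includes the $\mathrm{ReLU}^q$ of Cao et al. (2022).

**Training algorithm.** Given $n$ independent examples, we run gradient descent with step size $\eta$ on

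$$L_S(W)=\frac1n\sum_{i=1}^n\ell\big(y_if(W,\mathbf X_i)\big),\qquad \ell(z)=\log(1+e^{-z}).$$

The entries of $W^{(0)}$ are independent $N(0,\sigma_0^2)$. After $T$ iterations, a learned feature will have a coefficient close to

$$A=\sigma^{-1}(m\log T).$$

**Definition 2.2.** We write $\mathrm{Rank}(W)$ for the number of singular values of $W$ that are at least $A/2$. The stable rank is $\mathrm{StableRank}(W)=\|W\|_F^2/\|W\|_2^2$.

The constant $1/2$ is immaterial. Whenever we use this rank, each singular value is either $o(A)$ or at least $(1-o(1))A$.

## 3 Rank of CNNs

**Condition 3.1.** The numbers $K\ge2$, $P\ge2$, $s\ge0$, $\eta>0$, $\tau>0$ and $q,\kappa,n,m$ do not depend on $d$. We take $T=\lfloor d^\tau\rfloor$, and assume that $\sigma_0\log d\to0$ and $T\sigma_0^{q-2}\to\infty$.

The last requirement gives the network time to leave its initialization. We call the initialization *small* if $\sigma_0\sqrt d/A\to0$, and *large* if $\sigma_0\sqrt d/A\to\infty$. Every $\sigma_0=O(d^{-1/2})$ is small, including the standard choice $d^{-1/2}$. Put

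$$A_0=\sigma^{-1}\big(\tfrac{q-2}{2}\,m\log d\big),\qquad\rho=\lim_{d\to\infty}A_0/A .$$

Thus $\rho=(q-2)/(2\tau)$ for the Huberized ReLU, and $\rho$ is the $q$-th root of this number for $\mathrm{ReLU}^q$.

A statement holds *with limiting probability $1-\delta$* if, for all sufficiently large $n$ and $m$, the lower limit of its probability as $d\to\infty$ is at least $1-\delta$. In such a statement each $o(1)$ may be replaced by any fixed tolerance. Errors in vectors are measured in Euclidean norm.

**Theorem 3.2 (White backgrounds).** Suppose that Condition 3.1 holds, the initialization is small, and the backgrounds are white with $s>0$. The features may be orthonormal or random. For every $\delta>0$, the following hold with limiting probability $1-\delta$.

1. Each class $j$ has a filter $r_j$ and a set $\mathcal B_j$ of $M_j$ training backgrounds such that
$$\frac{w^{(T)}_{j,r_j}}{A}=\sum_{k=1}^K\mu_{j,k}+\frac{\rho}{s^2}\sum_{\xi\in\mathcal B_j}\xi+o(1).$$
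All other filters have norm $o(A)$. In particular, $\mathrm{Rank}(W^{(T)})=2$.
2. The ratio of background energy to feature energy is
$$\Lambda:=\frac{\|W^{(T)}(I-\Pi)\|_F^2}{\|W^{(T)}\Pi\|_F^2}=\frac{\rho^2(M_{+1}+M_{-1})}{2Ks^2}+o(1).$$
For orthonormal features, $\Lambda\asymp K/s^2$. For random features and $K\ge K_0(\delta,s)$, $\Lambda\asymp K^2$. The implied constants depend only on $\delta$ and $\rho$.

Moreover, for orthonormal features, as $d\to\infty$ and then $n,m\to\infty$,

$$\mathbb P(M_j\le J)\longrightarrow\Big(1-4^{-J}\tbinom{2J}{J}\Big)^{K-1},\qquad J=0,1,2,\dots\tag{3.1}$$

So for large $K$ the trained filters are almost orthogonal to the clean subspace, although the backgrounds carry no information about the label. Taking $n$ larger does not remove this effect. Removing the noise does not restore the dimension either, if the features are random.

**Theorem 3.3 (Random features).** Suppose that Condition 3.1 holds, the initialization is small, the features are random, and $s=0$. There is an absolute constant $c>0$ such that, for every $\delta>0$ and $K\ge K_0(\delta)$, with limiting probability $1-\delta$,

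$$c\log K\le\mathrm{Rank}(W^{(T)})\le(2+\delta)\log_2K,\qquad 2+c\le\mathrm{StableRank}(W^{(T)})\le4+\delta .$$

Up to $o(A)$, each filter is $A$ times the sum of a set of features. These sets partition the features, and each class has one of size at least $(1/2-\delta)K$.

The next theorem says when the intrinsic dimension is learned.

**Theorem 3.4 (One filter per feature).** Suppose that Condition 3.1 holds and that either

- (a) the features are orthonormal and the backgrounds are projected or absent, or
- (b) the initialization is large, the backgrounds are white or absent, and the features are of either kind.

For every $\delta>0$, with limiting probability $1-\delta$, the matrix $W^{(T)}-W^{(0)}$ has one row $A(\mu_{j,k}+o(1))$ for each feature, and its other rows are $o(1)$. Its rank is therefore $2K$, and its stable rank is $2K+o(1)$. In case (b), $\mathrm{StableRank}(W^{(T)})=2m+o(1)$.

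Case (a) recovers the conclusion of Zhang et al. (2025) in our order of limits. Thus the rows of the table differ only in the data. Case (b) shows that the threshold $\sigma_0\asymp A/\sqrt d$ is sharp. Above it the dimension is visible, but only after the initialization is subtracted.

Training succeeds in all three theorems. On the same events, $L_S(W^{(T)})=O(1/T)$ and the test error tends to zero.

## 4 CNNs learn in avalanches

Condition on the labels and feature indices of the training set, and assume that every feature occurs. An *atom* is a feature or, if $s>0$, a training background. It belongs to the class of the images that contain it. Write $v_a$ for atom $a$, and put $s_a=1$ for features and $s_a=s$ for backgrounds. From now on a single index $r$ denotes a filter.

By the law of large numbers and the central limit theorem, $\|v_a\|\to s_a$, the rows of $W^{(0)}/(\sigma_0\sqrt d)$ become orthonormal, and jointly in distribution

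$$\frac{\sqrt d\,\langle v_a,v_b\rangle}{s_as_b}\to G_{ab}\quad(a\ne b),\qquad\frac{\langle w_r^{(0)},v_a\rangle}{\sigma_0s_a}\to Z_{r,a}.\tag{4.1}$$

The limits are independent standard Gaussians, except that $G_{ab}=G_{ba}$, and $G_{ab}=0$ where the model imposes orthogonality. Gradient descent depends only on inner products. By Skorokhod's representation theorem, we may assume that all these limits hold almost surely.

**Definition 4.1 (Avalanche).** Consider one class. An image is *fitted* once one of its atoms has fired. Let $n_a$ be the current number of unfitted images containing $a$, and call $a$ *live* if $n_a>0$. Each live atom has a *field* $u_a$, initially zero. A given atom, the *seed*, fires at time zero.

- When $b$ fires, the field of every atom $a$ that is still live jumps by $G_{ab}/s_b$.
- Between firings, $\dot u_a=s_a^q\,n_a\,(u_a)_+^p$. An atom fires when its field reaches $+\infty$.

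The avalanche ends when no live atom has a positive field.

The seeds are chosen by the initialization. With the initial counts $n_a$, the same equation started from $Z_{r,a}$ blows up at time

$$\theta_{r,a}=\big[(p-1)s_a^qn_a(Z_{r,a})_+^{p-1}\big]^{-1}\in(0,\infty].$$

**Definition 4.2 (Rounds).** In each round, choose the unused filter $r$ and the live atom $a$ of the class with the smallest finite $\theta_{r,a}$. Run an avalanche with seed $a$ among the live atoms. Let $\mathcal F_r$ and $\mathcal B_r$ be the features and the backgrounds that fire, and declare $r$ used. These sets are empty for filters that are never used. The class is *complete* if all its features fire and, when $s>0$, they all fire in the first round.

**Theorem 4.3 (Avalanche limit).** Suppose that Condition 3.1 holds and the initialization is small. Let the backgrounds be white with $s>0$, or let the features be random with $s=0$. Almost surely on the event that both classes are complete, every filter satisfies

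$$\frac{w_r^{(T)}}{A}=\sum_{a\in\mathcal F_r}v_a+\frac\rho{s^2}\sum_{a\in\mathcal B_r}v_a+o(1).$$

The second sum is omitted when $s=0$.

We will use an equivalent description of an avalanche. Each entry of $G$ is used at most once, and the next entries to be used are determined by those used before. We may therefore give each atom two independent standard Gaussian random walks $X_a,Y_a$ started at zero. After $i$ features and $j$ backgrounds have fired,

$$u_a=S_a+D_a,\qquad S_a=X_a(i)+Y_a(j)/s,\tag{4.2}$$

where $D_a\ge0$ is the drift accumulated so far. For an orthonormal feature we set $X_a=0$. When $s=0$, the term with $Y_a$ is omitted.

Almost surely no two atoms fire together. Indeed, a fresh Gaussian kick makes a tie between finite blow-up times a null event. The only live atoms that miss a kick are orthonormal features when another feature fires, and their blow-up times do not change then. Similarly, for random features and $s=0$, all fields left at the end are strictly negative.

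## 5 Overview of proof technique

We state the key lemmas and deduce the theorems from them. The lemmas are proved in Appendix B.

### 5.1 Proof of Theorem 4.3

Fix a realization on which the limits above hold, and put $\varepsilon=d^{-1/2}$ and $h=\varepsilon A_0$. The initialization is small exactly when $\sigma_0=o(h)$. Following the decomposition of Cao et al. (2022), write

$$w_r^{(t)}=w_r^{(0)}+\sum_a\gamma_{r,a}(t)\frac{v_a}{\|v_a\|^2},\qquad z_{r,a}=\langle w_r^{(t)},v_a\rangle=\gamma_{r,a}+e_{r,a}.$$

We call $e_{r,a}$ the *input*. With $g_i=-\ell'(y_if(W^{(t)},\mathbf X_i))$, the update is

$$\gamma_{r,a}(t+1)-\gamma_{r,a}(t)=\pm\frac{\eta\|v_a\|^2}{nm}\,\sigma'(z_{r,a})\sum_{i\ni a}g_i,\tag{5.1}$$

where the sum is over the images containing $a$. The sign is positive when $r$ and $a$ belong to the same class. Only then do we call $(r,a)$ a *pair*. Coefficients of pairs are nonnegative and nondecreasing.

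**The two classes decouple.** Define the nondecreasing quantity

$$\chi_r=\max_a\sum_{b\ne a}\gamma_{r,b}|\langle v_a,v_b\rangle|\le C\varepsilon\max_b\gamma_{r,b}.$$

Here $a$ ranges over all atoms and $b$ over those in the class of $r$. The next three lemmas hold under Condition 3.1 in every version of the data model.

**Lemma 5.1.** Uniformly over $t\le T$:

- (a) Coefficients of pairs are $O(A)$, so $\chi_r=O(h)$. The other coefficients of filter $r$ are $O(\sigma_0+\chi_r)$.
- (b) For each pair, with $b$ ranging over its class,
$$e_{r,a}=\langle w_r^{(0)},v_a\rangle+\sum_{b\ne a}\gamma_{r,b}\frac{\langle v_a,v_b\rangle}{\|v_b\|^2}+O\big(\varepsilon(\sigma_0+\chi_r)\big).$$
- (c) The margin of image $i$ is $m^{-1}\sum\sigma(\gamma_{r,a})+o(1)$, summed over the pairs whose atom lies in that image.

**Learned patches grow logarithmically.** A pair *fires* when its coefficient first reaches $2\kappa$. The words fitted and live, and the counts $n_a$, then apply to gradient descent as in Definition 4.1.

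**Lemma 5.2.** (a) If $(r,b)$ fires at iteration $t_b$, then for $t_b\le t\le T$,

$$\sigma(\gamma_{r,b}(t))\le m\log(1+t-t_b)+C\log\log d .$$

As long as $b$ lies in an image on which no other pair has fired, also $\sigma(\gamma_{r,b}(t))\ge m\log(1+t-t_b)-C$.

(b) If a pair has coefficient $O(\sigma_0+h)$ at an iteration when its atom is not live, then its coefficient stays $O(\sigma_0+h)$ until $T$.

**A differential equation selects the next firing.** For $\nu\in\{\sigma_0,h\}$, the *$\nu$-clock* counts one iteration as $\eta\nu^{p-1}/(2nm\kappa^p)$ units of time.

**Lemma 5.3.** Let $Q$ be a set of unfired pairs of one class. Start the $\nu$-clock at an iteration where $\gamma_{r,a}/(s_a\nu)\to D_{r,a}(0)$ on $Q$. Suppose that the period considered precedes $T$, and that no pair of the class outside $Q$ fires in it. Suppose also that, as long as the coefficients in $Q$ are $O(\nu)$, their inputs are $O(\nu)$ and

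$$\frac{e_{r,a}}{s_a\nu}\to S_{r,a},\qquad\sum_{i\ni a}g_i\to\frac{n_a}2$$

uniformly on compact sets of positive times, for some constants $S_{r,a}$.

(a) Uniformly on compact intervals before the first blow-up, $\gamma_{r,a}/(s_a\nu)$ converges to the solution of

$$\dot D_{r,a}=s_a^qn_a(S_{r,a}+D_{r,a})_+^p.\tag{5.2}$$

(b) Suppose that the first blow-up occurs at a finite time $t_*$, in a single coordinate $(r,b)$. Let $\varepsilon'\in\{0,\varepsilon\}$. Assume that whenever the other coefficients in $Q$ are $O(\nu+\varepsilon'\gamma_{r,b})$ in filter $r$ and $O(\nu)$ in the other filters, the inputs in $Q$ obey bounds of the same form. Then $(r,b)$ fires first, at time $t_*+o(1)$. At that iteration every other pair of $Q$ satisfies

$$\gamma_{r',a}=s_a\nu\big(D_{r',a}(t_*)+o(1)\big)+O(\varepsilon')\mathbf 1\{r'=r\}.$$

*Proof of Theorem 4.3.* Fix a class. We use induction over the rounds. Let $\theta$ be the blow-up time of the previous seed, or zero in the first round. The induction hypothesis concerns an iteration at time $\theta+o(1)$ on the $\sigma_0$-clock.

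1. In unused filters, $\gamma_{r,a}/(s_a\sigma_0)$ has a finite limit. For live atoms, it is the solution of (5.2) at time $\theta$ with $S=Z$ and $D(0)=0$.
2. In used filters, the predicted pairs have fired, and all other coefficients stay $O(h)$ until $T$.

Both hold initially. All firings below occur within $O(\sigma_0^{1-p})=o(T)$ iterations.

*The seed.* Apply Lemma 5.3 to all pairs of unused filters, with $\nu=\sigma_0$, $S=Z$ and $\varepsilon'=\varepsilon$. Lemma 5.1(b) gives the hypotheses on the inputs. By Lemmas 5.1(c) and 5.2(a), $g_i\to1/2$ on unfitted images and $g_i\to0$ on fitted images.

Hence the pair $(r,b)$ chosen in Definition 4.2 fires next, at time $\theta_{r,b}+o(1)$. The other coefficients of filter $r$ are then $O(\sigma_0+\varepsilon)=o(h)$. The remaining unused filters satisfy hypothesis 1 at time $\theta_{r,b}$.

*The avalanche.* Start the $h$-clock. A bounded time on this clock lasts $o(\sigma_0^{1-p})$ iterations. During it, coefficients of unused filters change by $O(\sigma_0^p)$ per iteration, and hence by $o(\sigma_0)$ in total. So hypothesis 1 is preserved.

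Suppose that the firings so far agree with the avalanche and that their times converge to its firing times. Suppose also that $\gamma_{r,a}/(s_ah)\to D_a$ for live $a$ at the latest firing. All of this holds for the seed. By Lemma 5.2(b), unfired pairs whose atoms are no longer live never fire.

Each atom $b$ that fired in this round was in an unfitted image just before it fired, and the earlier firings are separated by positive times. Since $\log h^{1-p}=\frac{q-2}2\log d+O(\log\log d)$, Lemma 5.2(a) and monotonicity give $\gamma_{r,b}=(1+o(1))A_0$. This holds at bounded positive times after the latest firing, until the next one. As long as the live coefficients are $O(h)$, Lemma 5.1 therefore gives

$$\frac{e_{r,a}}{s_ah}\to\sum_{b\text{ fired in }r}\frac{G_{ab}}{s_b},\qquad\sum_{i\ni a}g_i\to\frac{n_a}2 .$$

All inputs are $O(h)$ at all times. Lemma 5.3 applies to the live pairs of filter $r$, with $\nu=h$ and $\varepsilon'=0$, and extends the agreement by one firing. Thus gradient descent reproduces the whole avalanche.

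When a feature fires, choose an image that it newly fits. By Lemma 5.2(b), no other pair ever fires on that image. So both bounds of Lemma 5.2(a) hold for this feature until $T$.

*After the avalanche.* If no atom is live, Lemma 5.2(b) gives hypothesis 2. Otherwise $s=0$, and each live atom has $S_a+D_a<0$. In particular $S_a<0$. By Lemma 5.3(a), its rescaled coefficient is still $D_a+o(1)$ after one more unit of time on the $h$-clock.

From then until $T$, Lemma 5.2(a) shows that all features fired in filter $r$ have coefficients $(\lambda_t+o(1))A_0$, with a common factor $1\le\lambda_t\le C$. As long as the remaining coefficients have not moved,

$$z_{r,a}/h=D_a+\lambda_tS_a+o(1)\le D_a+S_a+o(1)<0 .$$

By (5.1) they never move. This proves hypothesis 2 and completes the induction.

*The final coefficients.* Fired features have coefficients $(1+o(1))A$ at time $T$. Let $b$ be a fired background in image $i$. The feature $k$ of that image fires later in the same avalanche, at an iteration $t_k$ when $\gamma_{r,b}=(1+o(1))A_0$. Afterwards $g_i\le d^{-c}/(1+t-t_k)$, by Lemmas 5.1(c) and 5.2(a). Since $\sigma'(z_{r,b})=O(\log d)$, summing (5.1) shows that $\gamma_{r,b}$ grows by only $o(1)$. It ends at $(\rho+o(1))A$.

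All other coefficients are $O(h)$, by Lemmas 5.1(a) and 5.2(b). Finally, $\|w_r^{(0)}\|=o(A)$. ∎

### 5.2 Proof of Theorems 3.2–3.4

**Features win the initial race.**

**Lemma 5.4.** With probability tending to one as $\min\{n,m\}\to\infty$, the following hold in each class.

- Each feature occurs at least $n/(4K)$ times and has $Z_{r,k}>0$ for at least $K$ filters.
- The filters $\arg\max_rZ_{r,k}$ are distinct for distinct features.
- For every feature $k$, the time $\min_r\theta_{r,k}$ is smaller than $\theta_{r',a}$ for every background $a$ and filter $r'$.

**Without noise, an avalanche takes a constant fraction and leaves a constant fraction.** The second half is the difficult one. A random walk stays negative for $N$ steps with probability only of order $N^{-1/2}$, so we must control atoms whose fields have been positive.

**Lemma 5.5.** Consider an avalanche among $N$ random features, with $s=0$ and arbitrary positive counts $n_a$. There are absolute constants $c_0\in(0,1/4)$ and $c,C>0$ such that, with $L=\lfloor c_0N\rfloor$, the following hold with probability at least $1-Ce^{-cN^{1/3}}$.

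- (a) At most $N/2+N^{2/3}$ features remain unfired.
- (b) At least $cN$ features are *buried*. This means that their field just after the $L$-th firing is at most $-\sqrt L$, and $X_a(i)-X_a(L)\le\sqrt L/2$ for $L\le i\le N$.

A buried feature keeps a negative field, so it does not fire in this avalanche.

**Backgrounds restart a stalled avalanche one at a time.** A background occurs in one image and a feature in about $n/(2K)$, so backgrounds move much more slowly.

**Lemma 5.6.** Fix $K,P,s>0$ and an integer $J$. Consider the first avalanche with white backgrounds. Suppose that the seed is a feature and that each feature occurs at least $n/(4K)$ times. With probability tending to one as $n\to\infty$, the following hold after each of the first $J$ firings, provided some feature is still unfired.

- (a) Some live atom has a positive field.
- (b) If an unfired feature has a positive field, then the next atom to fire is a feature.

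In the proofs below we condition on the counts and on $Z$, within the event of Lemma 5.4. They are independent of $G$.

*Proof of Theorem 3.2.* The first seed of each class is a feature. Let $M$ be the number of backgrounds fired in its avalanche, with $M=\infty$ if some feature does not fire. Fix $J$, and work on the event of Lemma 5.6 for $J+K+1$ firings. Its complement has probability $o_n(1)$.

*Orthonormal features.* Consider a feature $a$ other than the seed, and let $J_a=\min\{j:Y_a(j)>0\}$. Its field equals $Y_a(j)/s$ until the $J_a$-th background fires, and then it is positive. Other features do not kick it. By Lemma 5.6(b), it fires before the next background does.

Together with Lemma 5.6(a), this shows that $M\le J$ exactly when $\max_aJ_a\le J$. The $K-1$ variables $J_a$ are independent, so Lemma C.2 gives the law (3.1) for $M$. Since $4^{-J}\binom{2J}J\asymp J^{-1/2}$ for $J\geq1$, we get $M\asymp K^2$ with probability at least $1-\delta/4$ for large $n$.

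*Random features, upper bound.* If $M>J$, some feature $a$ is still unfired when the $(J+1)$-th background fires. By Lemma 5.6(b), its field was nonpositive before each background firing. Since $D_a\ge0$,

$$\max_{j\le J}Y_a(j)\le s\max_{i\le K}|X_a(i)| .$$

The right side is independent of $Y_a$ and has mean at most $2s\sqrt K$. Lemma C.2 and a union bound give

$$\mathbb P(M>J)\le CK(1+s\sqrt K)/\sqrt J+o_n(1).$$

*Random features, lower bound.* By Lemma 5.6(b), the avalanche begins with the entire noiseless avalanche driven by the walks $X_a$. Lemma 5.5 gives $cK$ buried features, which are determined independently of the walks $Y_a$. A buried feature cannot fire while $Y_a$ has stayed at or below $s\sqrt L/2$. By Lemma C.2,

$$\mathbb P(M\le J)\le\exp\big(-cK\min\{1,s\sqrt{K/J}\}\big)+Ce^{-cK^{1/3}}+o_n(1).$$

The two bounds give $M\asymp s^2K^3$ with probability at least $1-\delta/4$, when $K\ge K_0(\delta,s)$ and $n$ is large.

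For either kind of features and every $K$, these estimates show that each class is complete with probability tending to one. Theorem 4.3 now gives part 1. Part 2 follows because the vectors $v_a/s_a$ are asymptotically orthonormal. ∎

*Proof of Theorem 3.3.* Each class is complete, because every round fires a feature and every feature has $K$ filters with finite $\theta_{r,k}$. Let $N_i$ be the number of features left after $i$ rounds. The entries of $G$ between these features have not been used, so Lemma 5.5 applies conditionally to each round. Thus

$$cN_i\le N_{i+1}\le N_i/2+N_i^{2/3}\qquad\text{whenever }N_i\ge\sqrt{\log K}.$$

Since the $N_i$ strictly decrease, the total failure probability is at most $\sum_{N\ge\sqrt{\log K}}Ce^{-cN^{1/3}}$. This tends to zero as $K\to\infty$.

At most $\sqrt{\log K}$ further rounds occur. So each class uses between $c\log K$ and $(1+o_K(1))\log_2K$ filters. Its largest set $\mathcal F_r$ has size between $K/2-K^{2/3}$ and $(1-c)K$.

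By Theorem 4.3, the singular values of $W^{(T)}/A$ converge to the numbers $\sqrt{|\mathcal F_r|}$. The rank is therefore the number of used filters, and the stable rank converges to $2K/\max_r|\mathcal F_r|$. ∎

*Proof of Theorem 3.4.* In case (b), $\chi_r=O(h)=o(\sigma_0)$ at all times. In case (a), features contribute nothing to $\chi_r$, so $\chi_r=o(\sigma_0)$ as long as background coefficients are $O(\sigma_0)$. In both cases $e_{r,a}=s_a\sigma_0(Z_{r,a}+o(1))$, whether or not features have fired.

Apply Lemma 5.3 repeatedly to all unfired pairs of a class, with $\nu=\sigma_0$ and $\varepsilon'=0$. Lemmas 5.1(c) and 5.2(a) give the limits of the $g_i$. A feature firing sets $n_a=0$ for that feature and its backgrounds, and changes no other count. By Lemma 5.4, each feature $k$ fires in the filter $\arg\max_rZ_{r,k}$, these filters are distinct, and no background fires.

By Lemma 5.2, the fired coefficients end at $(1+o(1))A$ and those of all other pairs stay $o(1)$. Lemma 5.1(a) bounds the remaining coefficients. In case (b), $\|W^{(T)}-W^{(0)}\|_F=o(\sigma_0\sqrt d)$, so all $2m$ singular values of $W^{(T)}$ are $(1+o(1))\sigma_0\sqrt d$. ∎

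In all three proofs, each feature contributes at least $\log T-O(1)$ to the margin, by Lemma 5.2(a). Lemma 5.1(c) then gives $L_S=O(1/T)$. The inner product of a fresh background with a filter has variance at most $s^2\|w_r^{(T)}\|^2/d=o(1)$. Hence the test error tends to zero.

## 6 Conclusions and future work

In this model, nearly orthogonal data and exactly orthogonal data lead to different networks. Inner products of size $d^{-1/2}$ reduce the learned rank from $2K$ to order $\log K$, and white backgrounds reduce it to two. The test error vanishes in every case and does not reveal the difference.

Our limit is taken with $n$ and $m$ fixed, and we give no rate in $d$. It does not cover the joint regime $n,m\ge\mathrm{polylog}(d)$ of Zhang et al. (2025). Comparing time scales suggests that the collapse persists there when $\sigma_0\sqrt d\ll A(s^q/n)^{1/(q-2)}$, up to logarithmic factors. We have not proved this. Other open problems are the critical window $\sigma_0\sqrt d\asymp A$, the exact limit of the stable rank in Theorem 3.3, and deeper networks.

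## Appendix A. Additional related works

**Feature learning in patch models.** The race between filters under a power activation is due to Allen-Zhu and Li (2023). Zhang et al. (2025) combine it with logarithmic growth to obtain one filter per feature. We use both ideas. Xiang and Chakraborty (2026) analyze ReLU CNNs whose signals lie in narrow cones. Their early alignment result tolerates some noise in the signal subspace, while their convergence result assumes exact orthogonality.

**Low rank on orthogonal data.** For ReLU and leaky ReLU networks, low rank or bounded stable rank on orthogonal or nearly orthogonal inputs was proved by Boursier et al. (2022), Frei et al. (2023) and Kou et al. (2023). Dana et al. (2025) show that logarithmic width suffices to fit such inputs. Town et al. (2026) describe incremental learning, one neuron at a time, on orthogonal inputs. In these works a neuron is driven from the start by many inputs, so low rank is already present under exact orthogonality. For our activations, exact orthogonality gives the full rank $2K$, and the vanishing inner products cause the collapse.

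**Polysemantic neurons.** Lecomte et al. (2023) explain how two features can share a neuron when that neuron happens to lead on both at initialization. There are about $K^2/m$ such collisions, so they disappear at large width. The sharing in Theorems 3.2 and 3.3 persists at every large width.

**Limit processes.** Pesme and Flammarion (2023) derive a jump process for diagonal linear networks at vanishing initialization. Our particles resemble integrate-and-fire neurons, whose cascades are studied by Delarue et al. (2015). The proof of Lemma 5.5 uses two standard tools, a Cameron–Martin shift and the splitting of a law into a mixture.

## Appendix B. Proofs in Section 5

### B.1 Proof of Lemma 5.1

We argue up to the first iteration at which some pair has $\sigma(\gamma)>2m\log T$. Before it, pairs have $\gamma=O(A)$, and $\chi_r=O(h)$.

Let $N_r$ be the largest modulus of a coefficient of filter $r$ on an atom of the opposite class. Such a coefficient is nonpositive and moves only when $z_{r,a}>0$. In that case both $|\gamma_{r,a}|$ and $z_{r,a}$ are at most $C(\sigma_0+\chi_r+\varepsilon N_r)$. Since $\sigma'(z)\le z_+/\kappa$ for $z\le\kappa$, as long as $N_r=o(1)$ we have

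$$N_r(t+1)\le\max\big\{N_r(t),\,C(\sigma_0+\chi_r(t)+\varepsilon N_r(t))\big\}.$$

Induction gives $N_r\le2C(\sigma_0+\chi_r)$, and (b) follows.

All inputs are thus $O(\sigma_0+h)$. On the relevant range $\sigma'=O(\log d)$, and $(\sigma_0+h)\log d\to0$. So $\sigma(z_{r,a})=\sigma(\gamma_{r,a})+o(1)$ for every $r$ and $a$, which gives (c).

For a pair with coefficient $\gamma$, (c) gives $g_i\le Ce^{-\sigma(\gamma)/m}$ on every image containing its atom. By (5.1), one step increases $\gamma$ by a bounded amount. It increases $\sigma(\gamma)$ by at most $C(1+\sigma(\gamma))^2e^{-\sigma(\gamma)/m}$, which is also bounded. Hence

$$e^{\sigma(\gamma(t+1))/m}-e^{\sigma(\gamma(t))/m}\le C\log^2d.\tag{B.1}$$

It follows that $\sigma(\gamma)\le m\log T+C\log\log d$, so the stopping iteration is not reached by $T$. ∎

### B.2 Proof of Lemma 5.2

(a) Steps are bounded, so $\gamma_{r,b}(t_b)=O(1)$. Summing (B.1) gives the upper bound. After $t_b$, both $\sigma'(z_{r,b})$ and $\sigma'(\gamma_{r,b})$ are at least one. On an image where no other pair has fired, Lemma 5.1(c) gives $g_i\ge ce^{-\sigma(\gamma_{r,b})/m}$. By convexity, $e^{\sigma(\gamma_{r,b})/m}$ then increases by at least a constant at each step. This gives the lower bound.

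(b) Let $(r,a)$ be the pair. Each image $i$ containing $a$ has a fired pair, whose coefficient increases by at least $cg_i$ at each step. That coefficient stays $O(A)$, so the sum of $g_i$ over the remaining iterations is $O(\log d)$.

Put $\nu=\sigma_0+h$. As long as $\gamma_{r,a}$ has grown by at most $\nu$, we have $z_{r,a}=O(\nu)$. By (5.1), its total growth is then $O(\nu^p\log d)=o(\nu)$. So it never grows by $\nu$. ∎

### B.3 Proof of Lemma 5.3

(a) Fix a compact interval before blow-up. Stop when a rescaled coefficient exceeds the maximum of the solution on that interval by one. Until then, (5.1) is the Euler scheme for (5.2) with a vanishing step. The error in its right side is bounded and tends to zero at positive times, so its integral tends to zero. Gronwall's inequality gives uniform convergence, and the stopping time is not reached.

(b) Write $\gamma=\gamma_{r,b}$. By (a), at time $t_*-\zeta$ we have $\gamma\ge R\nu$, where $R=R(\zeta)\to\infty$ as $\zeta\to0$. The other coefficients in $Q$ are at most $C_0\nu$, with $C_0$ independent of $\zeta$. Continue while $\gamma<2\kappa$ and all other pairs of $Q$ satisfy

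$$\gamma_{r',a}\le(C_0+1)\nu+\varepsilon'\gamma\,\mathbf 1\{r'=r\}.\tag{B.2}$$

During this period $z_{r,b}\asymp\gamma$, provided $R$ and $d$ are large. The atom $b$ lies in an unfitted image, whose margin is bounded. Hence $\gamma(t+1)-\gamma(t)\asymp\gamma(t)^p$.

This has two consequences. First, $\gamma^{1-p}$ decreases by at least a constant per step, so the period lasts at most $C(R\nu)^{1-p}$ iterations. Second, the sum of $\gamma^p$ over the elapsed iterations is at most $C$ times the current value of $\gamma$.

Each other coefficient grows by at most $C(\nu^p+(\varepsilon'\gamma)^p\mathbf 1\{r'=r\})$ per step. Its total growth is therefore at most

$$CR^{1-p}\nu+C(\varepsilon')^p\gamma\,\mathbf 1\{r'=r\}.$$

For large $R$ and $d$, (B.2) cannot fail. So the period ends when $(r,b)$ fires, after time $O(R^{1-p})$ on the $\nu$-clock and with $\gamma=O(1)$. Let $d\to\infty$ and then $\zeta\to0$. ∎

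### B.4 Proof of Lemma 5.4

The first statement follows from the law of large numbers. Two features have the same maximizing filter with probability $1/m$, which gives the second.

With probability tending to one, $\max_rZ_{r,k}\ge\sqrt{\log m}$ for each feature, and $Z_{r,a}\le2\sqrt{\log(nmP)}$ for all backgrounds. The ratio of any background time to $\min_r\theta_{r,k}$ is then at least

$$c\,n\big(\log m/\log(nmP)\big)^{(p-1)/2},$$

with $c$ independent of $n$ and $m$. This tends to infinity with $n$, uniformly over $m\ge3$. ∎

### B.5 Proof of Lemma 5.5

We may assume that $N$ is large.

(a) If the avalanche ends after $i$ firings, every remaining feature has $X_a(i)\le u_a\le0$. By Hoeffding's inequality, with probability at least $1-Ne^{-2N^{1/3}}$, at most $N/2+N^{2/3}$ walks are nonpositive at each $i\le N$. In particular, at least $L$ firings occur.

(b) We couple a fraction of the walks with lowered copies. The idea is that a lowered walk gives a very negative field unless the original walk would already have fired.

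*A mixture representation.* Let $\pi$ be the law of $x=(X_a(i)/\sqrt L)_{i=1}^L$, and put $x_0=0$. Its density is proportional to $e^{-\|x\|_*^2/2}$, where

$$\langle x,y\rangle_*=L\sum_{i=1}^L(x_i-x_{i-1})(y_i-y_{i-1}).$$

Brownian paths are Hölder continuous of order $2/5$. So there is an absolute constant $B\ge1$ such that $x_i\le B(i/L)^{2/5}$ for all $i$, with probability at least $3/4$. Put

$$H=2050B^3+1,\qquad\varphi_i=H(i/L)^{3/5}.$$

By the Cauchy–Schwarz inequality, $\|\varphi\|_*^2\le H^2\int_0^1\frac9{25}t^{-4/5}dt\le2H^2$.

Let $\pi_+$ be $\pi$ conditioned on the event that $x_i\le B(i/L)^{2/5}$ for all $i$ and $\langle x,\varphi\rangle_*\ge0$. This event has probability at least $1/4$, so $\pi_+\le4\pi$. Let $\pi_-$ be the law of $x-\varphi$ for $x\sim\pi_+$. On the conditioning event, the ratio of the density of $\pi$ at $x$ to that at $x-\varphi$ is

$$\exp\big(-\langle x,\varphi\rangle_*+\|\varphi\|_*^2/2\big)\le e^{H^2}.$$

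Hence $\pi_-\le4e^{H^2}\pi$. With $c_1=e^{-H^2}/4$, we obtain $\pi\ge c_1(\pi_++\pi_-)/2$.

We may therefore sample the walks of the features other than the seed as follows. Each is *marked* with probability $c_1$. A marked feature draws $x\sim\pi_+$ and a fair coin. It uses $x$ on heads and $x-\varphi$ on tails. Unmarked features use the remaining part of $\pi$. Take $c_0=c_1/18$. With probability at least $1-e^{-cN}$, at least $c_1N/3$ features are marked and have tails.

*Few coins affect the first $L$ firings.* Condition on the marks, the paths $x$ and the unmarked walks. Give each marked feature a *shadow* field, driven by $\sqrt L\,x$ with the actual firing times. The true field is at most the shadow, and equals it on heads. So the feature cannot fire before its shadow blows up, and until then its coin does not affect the firings.

Run the avalanche through the $L$-th firing, and inspect a coin only when the corresponding shadow blows up. The coins so inspected form a sequence of independent fair coins. Each head is a firing, so at most $L$ heads are seen. By Hoeffding's inequality, at most $3L$ coins are inspected, except with probability $e^{-cN}$.

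Thus at least $c_1N/3-3L\ge c_1N/6$ marked features have tails and a shadow that is still finite. For each of them apply Lemma C.1, after dividing fields by $\sqrt L$, with $S=x-\varphi$. The hypothesis holds because

$$x_i-\varphi_i\le B(i/L)^{2/5}\le B\min\{1,\varphi_i^{2/3}\}.$$

Its rescaled field just after the $L$-th firing is at most $B-H+D\le2050B^3-H=-1$.

*The later kicks.* The increments of the walks after step $L$ are independent of everything above. By Lemma C.2, each of these features satisfies $\max_{L\le i\le N}(X_a(i)-X_a(L))\le\sqrt L/2$ with probability at least $c$, independently of the others. Hoeffding's inequality finishes the proof. ∎

### B.6 Proof of Lemma 5.6

Constants here do not depend on $n$. Unfired features remain live during the first $J$ firings, since each occurs more than $J$ times.

(a) Fix a feature $k$, and integers $i\ge1$ and $j\ge0$ with $i+j\le J$. The images of $k$ have at least $n/(4K)$ backgrounds. Their values $X_a(i)+Y_a(j)/s$ are independent centered Gaussians. With probability tending to one, more than $JP$ of them are positive, simultaneously for all $k,i,j$. While $k$ is unfired, at most $JP$ of these backgrounds cease to be live. Since $D_a\ge0$, some live background has a positive field.

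(b) We first show that no live background is close to blow-up when another atom fires. Put $B=\log n$ and $\zeta=B^{-2}$. With probability tending to one, $|X_a(i)|+|Y_a(j)|/s\le B$ for all atoms and all $i,j\le J$.

Fix a background $a$ and $i\le J$. Consider the auxiliary avalanche in which $a$ is not allowed to fire. It is independent of the walks of $a$, and agrees with the true avalanche until $a$ fires. Condition on everything except the first increment $g=X_a(1)$. Since the seed is a feature, changing $g$ shifts $S_a$ by a constant.

Suppose that the auxiliary avalanche has an $i$-th firing. By monotonicity there is a threshold $g_*\in[-\infty,\infty]$ such that the field of $a$ blows up by that time if $g>g_*$, and does not if $g<g_*$. The standard normal density at $z$ is at most $(1+|z|)\mathbb P(g>z)$. It changes by a bounded factor over an interval of length $\zeta$ that meets $[-B,B]$. Hence, conditionally,

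$$\mathbb P\big(g_*-\zeta\le g\le g_*,\ |g|\le B\big)\le C\zeta B\;\mathbb P(g>g_*).$$

When $g>g_*$, the atom $a$ is among the first $i$ to fire in the true avalanche. At most $J$ atoms have this property. Taking expectations and summing over $a$ and $i$, we find that the total probability of the events on the left is at most $C\zeta BJ^2\to0$.

So, with probability tending to one, a background that survives one of the first $J$ firings would also have survived it with $S_a$ raised by $\zeta$. Divide its field by $\zeta$ and apply Lemma C.1 with $\varphi=1$. This gives $D_a\le2050B^3/\zeta^2$. Just after each firing, every live background therefore has field at most $\log^8n$. In the absence of another firing, it needs time at least $c(\log n)^{-8(p-1)}$ to blow up.

With probability tending to one, no fresh Gaussian kick among the first $J$ leaves a feature with field in $(0,n^{-1/(2(p-1))})$. Between kicks, positive fields increase and nonpositive fields stay fixed. So every positive feature field is at least $n^{-1/(2(p-1))}$. Its count is at least $n/(4K)-J$, so it blows up within time $O(n^{-1/2})$. This is before any background. ∎

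## Appendix C. Technical lemmas

### C.1 A comparison lemma

The bound below does not depend on the rate $\lambda$ or on the length of the time interval. This is why it applies to the unknown firing times of an avalanche. Dividing all fields by a constant changes only $\lambda$.

**Lemma C.1.** Let $p\ge2$ and $B\ge1$. Let $\lambda\ge0$, $S$ and $\varphi$ be step functions on $[0,t_1]$. Suppose that $\varphi$ is positive and nondecreasing, and that $S\le B\min\{1,\varphi^{2/3}\}$. Let

$$\dot D=\lambda(S+D)_+^p,\qquad\dot E=\lambda(S+\varphi+E)_+^p,\qquad D(0)=E(0)=0 .$$

If $E$ is finite on $[0,t_1]$, then $D+B\le2050B^3$ on $[0,t_1]$.

*Proof.* Put $u=S+D$ and $\Delta=\varphi+E-D$. By comparison $E\ge D$, so $\dot E\ge\dot D$, and $\Delta$ is positive and nondecreasing. Where $u\le0$ we have $\dot D=0$. Where $u>0$,

$$\dot\Delta=\big((1+\Delta/u)^p-1\big)\dot D\ge\Big(\frac{2\Delta}u+\frac{\Delta^2}{u^2}\Big)\dot D.\tag{C.1}$$

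The function $\Psi=4B\Delta^{2/3}-D$ starts positive and has only upward jumps. While $\Psi\ge0$ we have $u\le5B\Delta^{2/3}$. The first term of (C.1) then gives $\dot\Psi\ge(\frac{16}{15}-1)\dot D\ge0$. Hence $D\le4B\Delta^{2/3}$ throughout.

If $D$ never reaches $v=1024B^3$, we are done. Otherwise, at that moment $\Delta\ge4096B^3\ge2(v+B)$. Since $u\le D+B$, the second term of (C.1) shows that $(D+B)^{-1}-\Delta^{-1}$ is nondecreasing. From that moment on,

$$\frac1{D+B}\ge\frac1{v+B}-\frac1{2(v+B)} .$$

Thus $D+B\le2(v+B)\le2050B^3$. ∎

### C.2 Random walk estimates

**Lemma C.2.** Let $Y$ be a standard Gaussian random walk started at zero. For $J\ge1$ and $x\ge0$,

$$\mathbb P\Big(\max_{j\le J}Y(j)\le0\Big)=4^{-J}\binom{2J}J,\qquad\mathbb P\Big(\max_{j\le J}Y(j)\le x\Big)\asymp\min\Big\{1,\frac{1+x}{\sqrt J}\Big\},$$

with absolute implied constants.

The identity is Sparre Andersen's theorem (Feller, 1971, Section XII.7). The estimate is the classical bound on the probability of staying in a half-line (Lawler and Limic, 2010, Section 5.1).
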